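\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A Square-Root Law for Fixed-Order Piecewise Affine Max-Consensus
Protocols in Dense Networks with Known Fast Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many channel uses $n$ agents need, in the worst case, to agree
exactly on the largest of their real initial values. Signals superpose on a
noiseless channel whose coefficients are known, generic, and change with every
use. The network is complete or a dense random graph, and the agents apply
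piecewise affine updates to a state of fixed dimension $M\geq2$. The answer is
$\Theta(\sqrt n)$, compared with $n$ slots for time division. The lower bound
allows relaying over any number of hops, adaptive decisions, and knowledge of
future coefficients. If $M$ is unrestricted, we prove a lower bound of
$\Omega(n^{1/3})$.
\end{abstract}

\section{Introduction}
In a max-consensus problem, each of $n$ agents holds a real number, and all of
them have to learn the largest one. With time division multiple access (TDMA),
one exchange of values occupies $n$ slots.

Molinari, Sta\'nczak and Raisch \cite{MSR} propose to let the agents transmit
together and to work with the superposed signals. An iteration then occupies
two slots. They report large gains in simulations with unit channel
coefficients, and they leave the effect of general coefficients open. Their
method is extended to unknown coefficients in \cite{MASR}. In \cite{AFS},
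logarithmic scaling is obtained with a probabilistic guarantee. For exact
computation, \cite{Wag} shows that a non-interactive continuous representation
of the maximum, with an encoder common to all agents, needs $n$ sums.

This paper asks how much of the factor $n/2$ saved per iteration can be kept
if the exact maximum is required for every initial state. Consider a complete
or dense random network with a noiseless channel whose coefficients are known
and change with every use. For almost all coefficients we prove the following.
\begin{itemize}
\item[a)] A piecewise affine protocol with two state variables per agent
reaches max-consensus in $O(\sqrt n)$ channel uses.
\item[b)] Every piecewise affine protocol with $M$ state variables per agent
needs $\Omega(\max\{\sqrt{n/M},\,n^{1/3}\})$ channel uses. The same holds for
protocols composed of smooth functions and maxima.
\end{itemize}
For fixed $M\geq 2$, the best worst-case gain over TDMA is therefore of order
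$\sqrt n$. We know of no earlier $o(n)$ worst-case bound, and of no earlier
polynomial lower bound, in this setting.

Part a) applies a known technique, interference neutralization, in which about
$m^2$ relays separate $m$ simultaneous transmissions \cite{RW}. The main
contribution is part b). It cannot be read off from that relay count, since
$m$ relays asymptotically suffice for $m$ streams if long blocks are allowed
\cite{SA}. A converse for linear relaying with two pairs and two relays is
given in \cite{IFA}. Here, neither the routes nor the number of hops nor the
values to be delivered are prescribed.

Our proof uses three ideas from elsewhere. Lowering some inputs until a
piecewise linear map becomes linear in the others is used for ReLU networks in
\cite{Saf}. Comparing equations with parameters is the basis of the
feasibility results for interference alignment in \cite{RLL,BCT}. The rank
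reduction in Section~\ref{sec:block} is due to \cite{Bar,Pat}. The new step is
to show that every fast max-consensus protocol imposes many
\emph{independent} equations on the channel.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:upper} gives the
protocol and Section~\ref{sec:lower} the lower bounds. They are combined and
compared with TDMA in Section~\ref{sec:compare}. Section~\ref{sec:concl} lists
what remains open.

\subsection{Notation}
The transpose of $A$ is $A'$, the unit vectors are $e_1,e_2,\dots$, and
$\mathbf 1_n$ has all entries equal to one. The network is a connected
undirected graph $(\mathcal N,\mathcal A)$ without loops, where
$\mathcal N=\{1,\dots,n\}$ and $n\geq3$. The neighbors of $i$ form the set
$N_i$. For disjoint $U,V\subseteq\mathcal N$, the number of edges between them
is $e(U,V)$. In the random graph $G(n,q)$, each edge is present independently
with a fixed probability $q\in(0,1)$. We write w.h.p.\ for ``with probability
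tending to one as $n\to\infty$''. By Chernoff's bound, a binomial variable
with mean $\lambda$ is at most $\lambda/2$ with probability at most
$\exp(-\lambda/8)$.

\section{Problem Description}\label{sec:problem}
\subsection{Interference Model}\label{sec:channel}
In channel use $k$, each agent $j$ broadcasts $s_j(k)\in\R$, and each agent
$i$ receives
\begin{equation}\label{eq:mac}
z_i(k)=\sum_{j\in N_i}h_{ij}(k)s_j(k),\qquad h_{ij}(k)\in(0,1].
\end{equation}
This is the multiple access channel (MAC) of \cite{MSR} without receiver
noise. The \emph{ideal MAC} has all coefficients equal to one. Let $H(k)$ be
the matrix of coefficients, with zeros for non-adjacent pairs, and let
$H=(H(k))_k$. We consider three channel models.
\begin{itemize}
\item \emph{Fast fading}: all $h_{ij}(k)$ with $j\in N_i$ are free variables.
\item \emph{Reciprocal fast fading}: the only constraint is
$h_{ij}(k)=h_{ji}(k)$.
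\item \emph{Block fading}: the only constraint is that $H(k)$ is constant on
consecutive blocks of $\tau$ uses. A static channel has $\tau=\infty$.
\end{itemize}
For a horizon $K$, letting the free variables range over $\R$ gives a linear
space $\mathcal H$ of sequences $(H(1),\dots,H(K))$. ``Almost all $H$'' refers
to Lebesgue measure on the free variables, for every horizon. Such statements
hold with probability one under any fading law with a joint density.

\subsection{Admissible Protocols}
Let $\x=(x_1,\dots,x_n)'\in[0,1]^n$ be the vector of initial information
states. A \emph{protocol of order $M$} has the form
\begin{equation}\label{eq:prot}
\begin{gathered}
w_i(1)=F_{i0}(x_i),\qquad s_i(k)=b_{ik}'w_i(k),\\
w_i(k+1)=F_{ik}(w_i(k),z_i(k)),
\end{gathered}
\end{equation}
with $w_i(k),b_{ik}\in\R^M$. The first entry of $w_i(k)$ is the current
information state of agent $i$. Nonlinear pre-processing is included, because
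one state variable can hold the next outgoing signal. All $F_{ik}$ and
$b_{ik}$ may depend arbitrarily on the graph and on the whole sequence $H$.

\begin{definition}
A map is piecewise affine if there are finitely many affine functions, called
its tests, such that the map is affine on each set on which all tests have
constant sign ($-$, $0$ or $+$). It need not be continuous. A protocol is
admissible if all its maps are piecewise affine, or if all its maps are finite
compositions of $C^1$ functions and maxima.
\end{definition}

The number of pieces is not limited, so any finite amount of digital memory
fits into one state variable. The protocols of \cite{MSR} are admissible of
order four, with two channel uses per iteration. An agent stores its
information state, its outgoing signal, the first of its two received signals,
and its authorization bits. The division by the second received signal is
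piecewise affine, as that signal takes only finitely many values.

\begin{definition}
$K_M(H)$ is the least $K$ for which some admissible protocol of order $M$
makes all information states equal to $\max(\x)$ after $K$ channel uses, for
every $\x\in[0,1]^n$.
\end{definition}

\subsection{Dense Networks}
\begin{definition}
Let $\beta>0$ and $m_0\geq0$. A graph is $(\beta,m_0)$-dense if
$e(U,V)\geq\beta m^2$ for all disjoint sets $U,V$ of equal size $m>m_0$.
\end{definition}
The complete graph is $(1,0)$-dense. The graph $G(n,q)$ is w.h.p.\
$(q/2,\,24q^{-1}\ln n)$-dense. Indeed, for $m>24q^{-1}\ln n$, some pair of
sets of size $m$ fails with probability at most
$n^{2m}\exp(-qm^2/8)\leq n^{-m}$, and these bounds sum to $o(1)$.

\section{Max-Consensus in $O(\sqrt n)$ Channel Uses}\label{sec:upper}
\subsection{Protocol Design}
Fix an integer $1\leq m\leq n/2$. Each agent stores its information state and
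its last received signal. Agents $1,\dots,\nu$ are called \emph{live}, and
initially $\nu=n$. While $\nu>1$, put
\[
r=\min\{m,\lfloor\nu/2\rfloor\},\qquad I=\{\nu-r+1,\dots,\nu\},\qquad
J=\{1,\dots,r\}.
\]
All agents outside $I\cup J$ act as relays in the following \emph{stage}.
\begin{itemize}
\item In use $k$, only the agents in $I$ broadcast. They send their
information states.
\item In use $k+1$, only the relays broadcast. Relay $v$ sends $g_vz_v(k)$.
\item Each $j\in J$ replaces its information state by the larger of that state
and $z_j(k+1)$. Then $\nu$ is reduced by $r$.
\end{itemize}
The map from the values sent by $I$ to the signals received by $J$ is
\begin{equation}\label{eq:G}
\sum_{v\notin I\cup J}g_vG_v,\qquad
G_v=\big[h_{jv}(k+1)h_{vi}(k)\big]_{j\in J,\,i\in I}.
\end{equation}
Call the stage \emph{feasible} if the $G_v$ span $\R^{r\times r}$. The gains
$g_v$ are then chosen to make (\ref{eq:G}) the identity matrix, so that some
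live agent still holds $\max(\x)$ after the stage. This choice uses only
current and past coefficients.

When $\nu=1$, agent $1$ holds $\max(\x)$. For $t=1,2,\dots$, the agents at
distance $t-1$ from agent $1$ broadcast this value. Those at distance $t$
recover it by dividing by the known positive sum of the coefficients involved.

\subsection{Duration}
\begin{proposition}\label{prop:upper}
In each of the three channel models, the following holds.
\begin{itemize}
\item[a)] On the complete graph, $K_2(H)\leq2\sqrt n+O(\log n)$ for almost
all $H$.
\item[b)] On $G(n,q)$, w.h.p., $K_2(H)=O(\sqrt n)$ for almost all $H$, and
also for the ideal MAC. The constant depends only on $q$.
\end{itemize}
\end{proposition}
\begin{proof}
At most $n/m-1$ stages start with $\nu\geq2m$. Every other stage replaces
$\nu$ by $\lceil\nu/2\rceil$. If all stages are feasible and the graph has
diameter $D$, the protocol therefore takes at most
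\begin{equation}\label{eq:dur}
2n/m+2\lceil\log_2m\rceil+D
\end{equation}
channel uses. A stage is feasible when a certain matrix with polynomial
entries has rank $r^2$. If it is feasible at one point of $\mathcal H$, it is
feasible almost everywhere.

a) Let $m=\lfloor\sqrt{n+1}\rfloor-1$, so that $n-2m\geq m^2$. Given a stage,
assign a different relay $v$ to each pair $(j,i)\in J\times I$. Give the edges
$\{v,j\}$ and $\{v,i\}$ the coefficient one, in both directions and at all
times, and set all other coefficients to zero. At this point of $\mathcal H$,
the $G_v$ include all matrix units.

b) Let $\gamma=\min\{q,1-q\}$ and $m=\lfloor\gamma\sqrt n/2\rfloor$. Consider
the ideal MAC, which is a point of $\mathcal H$. Then $G_v=a_vb_v'$, where
$a_v$ and $b_v$ record the edges from $v$ to $J$ and to $I$. Within a stage,
all their entries are independent. A nonzero linear form in such entries is
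nonzero with probability at least $\gamma$: condition on all entries but one
that has a nonzero coefficient. Applying this twice gives
$\Pr(a_v'Cb_v\neq0)\geq\gamma^2$ for every fixed matrix $C\neq0$.

Hence, as long as the span of the matrices seen so far is proper, the next
relay enlarges it with conditional probability at least $\gamma^2$. There are
at least $n/2$ relays, and $r^2\leq\gamma^2n/4$. By Chernoff's bound, the
stage is infeasible with probability at most $\exp(-\gamma^2n/16)$. There are
fewer than $n$ stages, and $D=2$ w.h.p., so (\ref{eq:dur}) gives the claim.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We first show that every correct protocol contains a linear scheme with a
triangular transfer matrix. We then show that a generic channel admits no such
scheme of short duration. Throughout, $K\geq1$ and
\[
d=n-1,\qquad\mu=\min\{M,K\}.
\]

\subsection{From Protocols to Linear Schemes}
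\begin{definition}\label{def:scheme}
In a linear scheme, agent $i$ holds $\omega_i(k)\in\R^\mu$, starting from
$\omega_i(1)=x_ie_1$. In use $k\leq K$, it broadcasts a linear combination of
the entries of $\omega_i(k)$ and forms
$\hat\omega_i(k)=(\omega_i(k),z_i(k))\in\R^{\mu+1}$. It obtains
$\omega_i(k+1)$ by removing one prescribed entry of $\hat\omega_i(k)$ and
adding a multiple of that entry to each remaining one.

The scheme has $d$ distinct sources $j_1,\dots,j_d\in\mathcal N$ and $d$
read-outs. Read-out $a$ is a linear combination of the entries of
$\hat\omega_{u_a}(k_a)$, where $u_a\neq j_a$ and $k_a\leq K$.
\end{definition}

The indices $j_a,u_a,k_a$ and the positions of the removed entries form the
\emph{pattern} of the scheme. For given $n,K,\mu$, there are finitely many
patterns. The real coefficients form a vector $\theta\in\R^p$, where
\begin{equation}\label{eq:p}
p=2\mu nK+(\mu+1)d,\qquad\text{so that}\qquad p+d\leq5\mu nK.
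\end{equation}
Let $T_{ab}(H,\theta)$ be the coefficient of $x_{j_b}$ in read-out $a$. The
$d\times d$ matrix $T$ is a polynomial in $(H,\theta)$, and it is defined for
arbitrary real matrices $H(k)$. We call the scheme \emph{triangular} if $T$ is
upper triangular and nonsingular.

\begin{proposition}\label{prop:adv}
Fix $H$. Suppose that an admissible protocol of order $M$ gives some fixed
agent the information state $\max(\x)$ after $K$ uses, for all rational
$\x\in[0,1]^n$. Then there is a triangular linear scheme for $H$.
\end{proposition}
\begin{proof}
\emph{Step 1: reduction to piecewise affine maps.} Suppose that the maps are
composed of $C^1$ functions and maxima. By continuity, the result is correct
for all $\x\in[0,1]^n$. Such maps are locally Lipschitz, and their one-sided
directional derivatives obey the chain rule. As functions of the direction,
these derivatives are composed of linear maps and maxima.

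Run the protocol on $\frac12\mathbf1_n$, and replace each map by its
directional derivative at the point where this run evaluates it. We obtain a
piecewise affine protocol of order $M$. On input $\xi$, it returns the right
derivative of $\max(\frac12\mathbf1_n+\varepsilon\xi)$ at $\varepsilon=0$,
which is $\max(\xi)$. We may thus assume that all maps are piecewise affine.

\emph{Step 2: an adversary.} We maintain a growing set
$S\subseteq\mathcal N$, a shrinking open set $O\subseteq(0,1)^n$, and a point
$\xi\in O$. Before use $k$, they satisfy:
\begin{itemize}
\item[(i)] all states up to and including the $w_i(k)$ are affine functions of
$\x\in O$;
\item[(ii)] $\xi_j=\max(\xi)$ for all $j\notin S$.
\end{itemize}
For $k=1$, take $S=\emptyset$ and $\xi=t\mathbf1_n$, where $t\in(0,1)$ is not a
zero of any nonconstant test of the $F_{i0}$. Let $O$ be a small neighborhood
of $\xi$.

Assume (i) and (ii) for $k$. Let $X_u(k)$ be the span of the linear parts of
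the entries of $w_u(k)$, regarded as forms in $\x$. Let $Y_u(k)$ be spanned by
$X_u(k)$ and the linear part of $z_u(k)$. Repeat the following as long as
possible. Find an agent $u$, a form $f\in Y_u(k)$ and an index
$j\notin S\cup\{u\}$ such that $f$ involves $x_j$ but no variable indexed by
$S$. Record $(u,k,f,j)$ and add $j$ to $S$.

When this stops, each nonzero $f\in Y_u(k)$ either involves a variable indexed
by $S$ or is a multiple of $x_u$. In both cases $f$ is not identically zero on
\[
\Sigma=\{\x\in\R^n: x_i=x_j\text{ for all }i,j\notin S\}.
\]
On $O$, each test of each $F_{uk}$ is an affine function of $\x$ with linear
part in $Y_u(k)$. Hence it is either constant on $O$, or nonconstant on
$\Sigma$.

The points of $O\cap\Sigma$ that satisfy (ii) contain a nonempty relatively
open subset of $\Sigma$, as is seen by slightly lowering the entries of $\xi$
indexed by $S$. Choose a new $\xi$ in this subset at which none of the
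finitely many nonconstant tests vanishes. Shrink $O$ to a neighborhood of
$\xi$ on which all tests have constant sign. Then (i) and (ii) hold for $k+1$.

After use $K$, the result of the protocol is affine on $O$. It equals
$\max(\x)$ at the rational points of $O$, and hence on all of $O$. If two
agents $i\neq j$ were outside $S$, then for small $\varepsilon>0$
\[
\max(\xi+\varepsilon e_i)=\max(\xi)+\varepsilon,\qquad
\max(\xi-\varepsilon e_i)=\max(\xi),
\]
which is impossible for an affine function. So there are at least $d$ records.
Let $(u_a,k_a,f_a,j_a)$, $a=1,\dots,d$, be the first $d$. By construction,
$u_a\neq j_a$, and $f_a$ involves $x_{j_a}$ but no $x_{j_b}$ with $b<a$.

\emph{Step 3: the scheme.} We have $X_i(1)\subseteq\spn\{x_i\}$ and
$X_i(k+1)\subseteq Y_i(k)$. Hence $\dim X_i(k)\leq\min\{M,k\}\leq\mu$ for
$k\leq K$. We build a scheme in which the span of the entries of $\omega_i(k)$
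contains $X_i(k)$ for all $i$ and all $k\leq K$. This holds for $k=1$.

If it holds for $k$, every agent can broadcast the linear part of its signal
in the protocol. The span of the entries of $\hat\omega_i(k)$ then contains
$Y_i(k)$. For $k<K$, the space $X_i(k+1)$ is spanned by at most $\mu$
combinations of these entries. Their coefficient vectors lie in a hyperplane
of $\R^{\mu+1}$, and every hyperplane has a basis of the form
$\{e_l+c_le_{l_0}:l\neq l_0\}$. This basis gives an update as in
Definition~\ref{def:scheme} and completes the induction. Finally,
$f_a\in Y_{u_a}(k_a)$ is available as read-out $a$.
\end{proof}

\subsection{Perturbing the Channel}
Fix a scheme, and set the initial value of the one non-source agent to zero.
Let $R_k\in\R^{n\times d}$ map the source values to the vector of signals
broadcast in use $k$. Let $L_k\in\R^{d\times n}$ map an additive disturbance
of the signals received in use $k$ to the resulting change of the read-outs.
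For fixed $\theta$, the derivative of $T$ with respect to $H$ in the direction
$Z=(Z(1),\dots,Z(K))$ is
\begin{equation}\label{eq:E}
E(Z)=\sum_{k=1}^KL_kZ(k)R_k.
\end{equation}

\begin{proposition}\label{prop:tangent}
Fix a channel model and a pattern. For almost every $H\in\mathcal H$, if some
$\theta$ makes the scheme triangular, then such a $\theta$ can be chosen with
the following two properties.
\begin{itemize}
\item[a)] The strictly lower triangular parts of the matrices $E(Z)$,
$Z\in\mathcal H$, form a space of dimension at most $p$.
\item[b)] For $Z^0(k)=[(i-j)h_{ij}(k)]_{i,j}$, the matrix $E(Z^0)$ is upper
triangular and nonsingular.
\end{itemize}
\end{proposition}
\begin{proof}
a) We use three standard facts \cite[Chapters 2, 6 and 7]{vdD}. The projection
of a semialgebraic set is semialgebraic. Such a projection has a semialgebraic
section. A semialgebraic map on a subset of $\R^N$ is $C^1$ on an open subset
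of $\R^N$ that covers its domain up to a null set.

The pairs $(H,\theta)$ that give a triangular scheme form a semialgebraic set.
Choose a semialgebraic section $\theta(H)$ over its projection to
$\mathcal H$. Almost every point of the projection has a neighborhood in
$\mathcal H$ on which $\theta(\cdot)$ is defined and $C^1$. Let $\Phi$ be the
strictly lower triangular part of $T$. Differentiating $\Phi(H,\theta(H))=0$
there gives
\[
\partial_H\Phi=-\,\partial_\theta\Phi\cdot\frac{d\theta}{dH},
\]
and the right-hand side has rank at most $p$.

b) Let $\Lambda$ be the diagonal matrix with entries $\exp(\lambda i)$,
$i\in\mathcal N$. Replace $\x$ by $\Lambda\x$ and every $H(k)$ by
$\Lambda H(k)\Lambda^{-1}$. By induction on $k$, everything that agent $i$
stores, sends or receives is multiplied by $\exp(\lambda i)$. Therefore
\[
T_{ab}(\Lambda H\Lambda^{-1},\theta)
=\exp\big(\lambda(u_a-j_b)\big)\,T_{ab}(H,\theta).
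\]
Differentiating at $\lambda=0$ yields $E(Z^0)_{ab}=(u_a-j_b)T_{ab}$. This is
zero for $b<a$. It is nonzero for $b=a$, because $u_a\neq j_a$.
\end{proof}

There are countably many choices of $K$, $\mu$ and the pattern. One null set
of channel sequences therefore covers all exceptions in
Proposition~\ref{prop:tangent}.

\subsection{Fast Fading}
\begin{proposition}\label{prop:main}
Consider fast fading, reciprocal or not, on a $(\beta,m_0)$-dense graph. For
almost all $H$ and all $M$ and $K$, every admissible protocol of order $M$
that reaches max-consensus in $K$ uses for all rational $\x\in[0,1]^n$
satisfies
\begin{equation}\label{eq:main}
n-1\leq K\left(4m_0+3+9\sqrt{\frac{n\min\{M,K\}}{\beta}}\right).
\end{equation}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:adv}, a triangular scheme exists. Choose its
coefficients as in Proposition~\ref{prop:tangent}, and put
$\mathcal E=\{E(Z):Z\in\mathcal H\}$. We identify $\R^{d\times d}$ with
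$\R^d\otimes\R^d$, the first factor corresponding to column vectors. Let
$\mathcal U$ be the space of strictly upper triangular matrices.

Starting from $P_0=Q_0=\{0\}$, we construct increasing subspaces
$P_k,Q_k\subseteq\R^d$, and put
\[
\mathcal W_k=\mathcal U+P_k\otimes\R^d+\R^d\otimes Q_k,\qquad
\delta_k=\dim\big((\mathcal E+\mathcal W_k)/\mathcal W_k\big).
\]
Proposition~\ref{prop:tangent}a) and the $d$ diagonal entries give
$\delta_0\leq p+d$. For each $k=1,\dots,K$, we will find disjoint sets
$U_k,V_k\subseteq\mathcal N$ of equal size $m_k$ such that
\begin{gather}
L_kCR_k\in\mathcal W_k\quad\text{for all }C\in\R^{n\times n},\label{eq:c1}\\
\dim P_k+\dim Q_k\leq\dim P_{k-1}+\dim Q_{k-1}+4m_k+3,\label{eq:c2}\\
\delta_{k-1}-\delta_k\geq e(U_k,V_k).\label{eq:c3}
\end{gather}

\emph{Step 1: a balanced cut.} For $0\leq c\leq d$, let
$A_c=\spn\{e_1,\dots,e_c\}$ and $B_c=\spn\{e_{c+1},\dots,e_d\}$. Let
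$\alpha(c)$ be the rank of the columns of $L_k$ modulo $P_{k-1}+A_c$. Let
$\rho(c)$ be the rank of the rows of $R_k$ modulo $Q_{k-1}+B_c$. When $c$
grows by one, $\alpha$ falls by at most one and $\rho$ rises by at most one.
Moreover, $\alpha(d)=\rho(0)=0$.

Take the least $c$ with $\alpha(c)\leq\rho(c)$. If $c=0$, both numbers are
zero. Otherwise
\[
\rho(c)\leq\rho(c-1)+1\leq\alpha(c-1)\leq\alpha(c)+1.
\]
Put $m_k=\lfloor\alpha(c)/2\rfloor$. In both cases,
$\alpha(c)+\rho(c)\leq4m_k+3$.

Obtain $P_k$ by adding $\alpha(c)$ vectors to $P_{k-1}$, so that all columns
of $L_k$ lie in $P_k+A_c$. Obtain $Q_k$ by adding $\rho(c)$ vectors to
$Q_{k-1}$, so that all rows of $R_k$ lie in $Q_k+B_c$. This gives
(\ref{eq:c2}). It also gives (\ref{eq:c1}), because
$A_c\otimes B_c\subseteq\mathcal U$.

\emph{Step 2: independent equations.} The quotient map
\[
\pi:\R^d\otimes\R^d\longrightarrow
\big(\R^d/(P_{k-1}+A_c)\big)\otimes\big(\R^d/(Q_{k-1}+B_c)\big)
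\]
vanishes on $\mathcal W_{k-1}$, since $a<b$ implies $a\leq c$ or $b>c$. Let
$\ell_u$ be the class of column $u$ of $L_k$ in the first quotient. Let $r_v$
be the class of row $v$ of $R_k$ in the second.

Choose a set $V_k$ of $m_k$ agents whose $r_v$ are linearly independent. As
$\alpha(c)\geq2m_k$, there is a set $U_k$ of $m_k$ agents whose $\ell_u$ are
independent modulo $\spn\{\ell_v:v\in V_k\}$. In particular,
$U_k\cap V_k=\emptyset$.

For each edge $\{u,v\}$ with $u\in U_k$ and $v\in V_k$, let $Z$ equal
$e_ue_v'+e_ve_u'$ in use $k$ and zero in all other uses. This direction lies
in $\mathcal H$ in both fast fading models, and
\[
\pi(E(Z))=\ell_u\otimes r_v+\ell_v\otimes r_u.
\]
These tensors are independent. Indeed, reducing the first factor modulo
$\spn\{\ell_v:v\in V_k\}$ removes the second terms and leaves distinct
products from two independent families. We have thus found $e(U_k,V_k)$
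elements of $\mathcal E$ that are independent modulo $\mathcal W_{k-1}$. By
(\ref{eq:c1}), they lie in $\mathcal W_k$. This proves (\ref{eq:c3}).

\emph{Step 3: counting.} By (\ref{eq:E}) and (\ref{eq:c1}), we have
$E(Z^0)\in\mathcal W_K$; this does not require $Z^0\in\mathcal H$. So there is
$N\in\mathcal U$ with $\rank(E(Z^0)-N)\leq\dim P_K+\dim Q_K$. By
Proposition~\ref{prop:tangent}b), $E(Z^0)-N$ is upper triangular with nonzero
diagonal, so its rank is $d$. Together with (\ref{eq:c2}), (\ref{eq:c3}) and
(\ref{eq:p}), this yields
\[
d\leq\sum_{k=1}^K(4m_k+3),\qquad\sum_{k=1}^Ke(U_k,V_k)\leq5\mu nK.
\]
Density gives $m_k\leq m_0+\sqrt{e(U_k,V_k)/\beta}$. By the Cauchy--Schwarz
inequality, $\sum_km_k\leq Km_0+K\sqrt{5\mu n/\beta}$. Since $4\sqrt5<9$, we
obtain (\ref{eq:main}).
\end{proof}

\subsection{Block Fading}\label{sec:block}
Several signals may see the same coefficients, for instance the two signals
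of one iteration in \cite{MSR}. On the complete graph, this case can be
treated by rank reduction.

\begin{proposition}\label{prop:block}
Consider block fading on the complete graph. For almost all $H$ and all $M$
and $K$, every admissible protocol of order $M$ that reaches max-consensus in
$K$ uses for all rational $\x\in[0,1]^n$ satisfies
\begin{equation}\label{eq:block}
(n-1)^2\leq12\,nK^2\min\{M,K\}\min\{\tau,K\}.
\end{equation}
\end{proposition}
\begin{proof}
Take a scheme as in Propositions~\ref{prop:adv} and~\ref{prop:tangent}.
Consider directions $Z$ given by one arbitrary $n\times n$ matrix $Z_t$ for
each block $t$. Let $\Psi(Z)$ be the lower triangular part of $E(Z)$,
including the diagonal. The subspace $\mathcal H$, where all $Z_t$ have zero
diagonal, has codimension at most $nK$. By Proposition~\ref{prop:tangent}a),
\[
\rank\Psi\leq p+d+nK\leq6\mu nK.
\]

The direction $Z^0$ is constant on blocks. Among all $Z$ with
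$\Psi(Z)=\Psi(Z^0)$, choose one that minimizes $\sum_tr_t$, where
$r_t=\rank Z_t$. Write $Z_t=A_tB_t'$ with $A_t,B_t\in\R^{n\times r_t}$.

Suppose that $\sum_tr_t(r_t+1)/2>\rank\Psi$. Then there are symmetric matrices
$\Delta_t$, not all zero, such that $(A_t\Delta_tB_t')_t$ is in the kernel of
$\Psi$. After multiplying them by a common scalar, one of them has the
eigenvalue $-1$. The direction $(Z_t+A_t\Delta_tB_t')_t$ then has the same
image under $\Psi$ as $Z$, and a smaller total rank. This is a contradiction.
Hence $\sum_tr_t^2\leq12\mu nK$.

By Proposition~\ref{prop:tangent}b), $E(Z)$ is nonsingular. Let
$\tau_t\leq\min\{\tau,K\}$ be the number of uses $k\leq K$ in block $t$. By
(\ref{eq:E}),
\[
d^2\leq\Big(\sum_t\tau_tr_t\Big)^2\leq\sum_t\tau_t^2\sum_tr_t^2
\leq K\min\{\tau,K\}\cdot12\mu nK.\qedhere
\]
\end{proof}

Randomization does not help if the deadline must be met with probability one.
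Let $H$ have a density, and let an admissible protocol of order $M$ be drawn
at random, possibly depending on $H$. Suppose that, for each fixed $\x$, it
reaches max-consensus in $K$ uses almost surely. Then it almost surely does so
for all rational $\x$ at once, so (\ref{eq:main}) or (\ref{eq:block}) applies
in the respective model.

\section{Comparison with the Traditional Solution}\label{sec:compare}
\begin{corollary}\label{cor:law}
Consider fast fading, reciprocal or not. On the complete graph, and w.h.p.\ on
$G(n,q)$, almost all $H$ satisfy
\[
c\,\max\Big\{\sqrt{n/M},\ n^{1/3}\Big\}\leq K_M(H)\leq C\sqrt n
\qquad\text{for all }M\geq2.
\]
The constants $c,C>0$ depend at most on $q$. In particular,
$K_M(H)=\Theta(\sqrt n)$ for every fixed $M\geq2$. The same holds on the
complete graph under block fading with fixed finite $\tau$, where $c$ depends
on $\tau$.
\end{corollary}
\begin{proof}
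The upper bound is Proposition~\ref{prop:upper}. These graphs are dense with
constant $\beta$ and $m_0=O(\log n)$. Hence (\ref{eq:main}) gives
$K^2\min\{M,K\}=\Omega(n)$, and so does (\ref{eq:block}) for fixed $\tau$.
\end{proof}

The traditional protocol, in which each agent takes the maximum over its
neighborhood, needs one iteration on the complete graph and w.h.p.\ two on
$G(n,q)$. With the TDMA schedule used as the benchmark in \cite{MSR}, it takes
$n$ and $2n$ channel uses, respectively. In the setting of
Corollary~\ref{cor:law}, the best worst-case speed-up of a fixed-order
admissible protocol is therefore $\Theta(\sqrt n)$.

\begin{example}
On the complete graph with $n=100$, the protocol of Section~\ref{sec:upper}
has $m=9$. Ten stages reduce the number of live agents to $10$, and four more
reduce it to $1$. With the final broadcast, it takes $29$ channel uses for
every initial state, compared with $100$ for TDMA.
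\end{example}

The exceptional set of coefficients in the lower bounds cannot be removed.

\begin{example}
In the complete graph, arrange agents $1,\dots,n-1$ in a binary tree of depth
at most $\log_2n$. Give the tree edges the coefficient $1/2$ and all other
edges the coefficient $1$. Let some tree agents broadcast. Agent $n$ receives
the sum $\sigma$ of their signals and rebroadcasts it in the next use. A
silent tree agent that first received $z$ now computes $2(\sigma-z)$, which is
the sum of the signals of its tree neighbors.

Thus all left children on one level can reach their parents in two uses, and
so can all right children. Passing maxima upward and then broadcasting from
the root gives $K_2(H)\leq4\log_2n+1$.
\end{example}

\section{Conclusion}\label{sec:concl}
On complete and dense random networks with noiseless, known, generic fast
fading, exact max-consensus by admissible protocols of fixed order takes
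$\Theta(\sqrt n)$ channel uses in the worst case. Unlike the protocols of
\cite{MSR,MASR}, the protocol that attains this bound needs agent labels and
knowledge of the network and its coefficients. The lower bound holds with or
without this knowledge. It does not concern approximate agreement or average
running time.

Three gaps remain. For unrestricted order, the exponent lies between $1/3$ and
$1/2$. For a static generic channel on the complete graph, (\ref{eq:block})
gives $\Omega(n^{1/3})$ at fixed order and $\Omega(n^{1/4})$ in general,
against the upper bound $O(\sqrt n)$. For the ideal MAC on $G(n,q)$, we have
proved only the upper bound.

\end{document}
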